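# Minimum-Volume Probabilistic Reachable Sets for Sub-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a set in $\mathbb R^n$ can be if it must have probability at least $1-\delta$ under every sub-Gaussian distribution with a given mean and matrix variance proxy. We solve this problem exactly when $n\ge2$, $\delta\le1/4$, and $n+\ln(1/\delta)$ exceeds an absolute constant. Among all Borel sets, the minimizer is then unique up to null sets, and it is an ellipsoid whose radius is determined by a Bessel function. The proof defeats every competing set with a sub-Gaussian distribution built from a killed Brownian motion. For all $n$ and $\delta$, we also show that the total volume of the ellipsoid used by Ao et al. in stochastic model predictive control is within a factor $2\sqrt e$ of the minimum. Against sets symmetric about the mean the factor is $\sqrt e$, which is sharp. For jointly sub-Gaussian noise, the lower bounds extend to all deterministic output-feedback policies of a linear system.

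## 1 Introduction

Stochastic Model Predictive Control (MPC) commonly enforces chance constraints by shrinking the constraint set by a probabilistic reachable set (PRS) of the error [7]. Any excess in the PRS is paid for in feasibility and cost. It is therefore useful to know how small a PRS can be under a given noise model.

Ao et al. [3] describe the error by a matrix variance proxy and turn this proxy into an ellipsoidal PRS. Moussa et al. use the same ellipsoid under multiplicative uncertainty [13]. Its radius comes from averaging the moment generating function over a Gaussian distribution, as in the inequality of Hsu et al. [8]. Altschuler and Talwar [2] and Liu et al. [11] average over a sphere instead. These results are upper bounds, and they fix the shape of the set in advance.

The standard lower bound is the Gaussian confidence ellipsoid. At $95\%$ confidence it leaves a gap of about $e^{0.57\sqrt n}$ in volume (Remark 1). The sub-Gaussian comparison theorem of van Handel [6] does not close this gap. It involves a dilation by a constant that is at least $\sqrt{\pi/2}$ [15], which changes volume exponentially in $n$. Nor does the worst distribution for an ellipsoid give a lower bound, since it is supported on a null set. To our knowledge, the minimum volume was not known up to a constant factor, and neither was the optimal shape.

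In this work, we construct a separate distribution for each candidate set. Our contributions are:

1. The exact minimum-volume PRS and its uniqueness, for $n\ge2$, $\delta\le1/4$ and $n+\ln(1/\delta)$ sufficiently large (Theorem 2);
2. Dimension-free limits, valid for all $n$ and $\delta$, on how far the volume of the ellipsoid in [3] can be reduced (Theorem 1);
3. The corresponding limits for nonlinear output feedback under jointly sub-Gaussian noise (Theorem 3).

The reduction to convex sets uses the duality behind generalized Chebyshev inequalities [9]; see [10] for sub-Gaussian constraints. Our main construction is in the spirit of Brownian embeddings driven by a running maximum [4] and of isoperimetric inequalities for exit times [1], although it uses neither result.

*Notation:* Let $\|x\|_V^2=x^\top Vx$. The open Euclidean ball of radius $t$ about the origin is $\mathbb B_t$, and $U$ is the uniform distribution on the unit sphere. A finite measure $\nu$ has total mass $|\nu|$ and moment generating function $M_\nu(\lambda)=\int e^{\lambda^\top x}d\nu$. We write $a=n/2$ and $(a)_j=a(a+1)\cdots(a+j-1)$. Whenever $\lambda$ and $q$ appear together, $q=\|\lambda\|^2/2$.

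## 2 Problem statement

We use the noise description of [3].

**Definition 1 (Matrix variance proxy).** A random vector $X$ in $\mathbb R^n$ satisfies $X\sim\mathcal{SG}(\mu,\Sigma)$ if
$$\mathbb E\,e^{\lambda^\top(X-\mu)}\le e^{\|\lambda\|_\Sigma^2/2}\qquad\forall\lambda\in\mathbb R^n.\tag{1}$$

Condition (1) forces $\mathbb EX=\mu$. Throughout, $\Sigma\succ0$ and $\delta\in(0,1)$.

**Definition 2 (PRS).** A Borel set $E$ is a $\delta$-PRS for $\mathcal{SG}(\mu,\Sigma)$ if $\Pr\{X\in E\}\ge1-\delta$ for every $X\sim\mathcal{SG}(\mu,\Sigma)$.

By [3, Thm. 2], $\Pr\{\|X-\mu\|_{\Sigma^{-1}}\ge t\}\le b(t)$ for $t>\sqrt n$, where
$$b(t)=(e/n)^{n/2}\,t^ne^{-t^2/2}.$$
With $\tau>\sqrt n$ defined by $b(\tau)=\delta$, this gives the $\delta$-PRS
$$\mathcal E^{\mathrm e}(\mu,\Sigma)=\{x:\|x-\mu\|_{\Sigma^{-1}}\le\tau\}.$$

We study the problem
$$\inf\{\operatorname{vol}(E):E\text{ is a }\delta\text{-PRS for }\mathcal{SG}(\mu,\Sigma)\}.\tag{2}$$
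Volume ratios are invariant under affine maps, so the proofs in Section 3 and the Appendix take $\mu=0$ and $\Sigma=I$.

**Remark 1.** Testing with $\mathcal N(\mu,\Sigma)$ bounds (2) from below by the volume of the ellipsoid whose squared radius is the $(1-\delta)$-quantile of $\chi_n^2$. For fixed $\delta$, this quantile is $n+z_\delta\sqrt{2n}+o(\sqrt n)$, where $z_\delta$ is the standard normal $(1-\delta)$-quantile. In contrast, $\tau^2=n+2\sqrt{n\ln(1/\delta)}+O(1)$. The two volumes differ by the factor
$$\exp\Big[\big(\sqrt{2\ln(1/\delta)}-z_\delta+o(1)\big)\sqrt{n/2}\Big].$$
We show that all but a constant part of this factor is unavoidable.

## 3 Method

We begin with the best ellipsoid and reduce Problem (2) to convex sets. A radial construction then solves the problem up to a constant factor. A finer construction, based on Brownian motion, leads to the exact solution.

### 3.1 The best ellipsoid

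Following [2, 11], consider the spherical average
$$h_q(t)=\int e^{t\lambda^\top\theta}\,U(d\theta)=H(qt^2/2),\qquad H(x)=\sum_{j\ge0}\frac{x^j}{j!\,(a)_j}.$$

**Lemma 1 (Exact elliptical bound).** *For $t\ge\sqrt n$, the maximum of $\Pr\{\|X\|\ge t\}$ over $X\sim\mathcal{SG}(0,I)$ is*
$$Q(t)=\inf_{q>0}\frac{e^q-1}{h_q(t)-1}.$$

*Proof.* Averaging (1) over directions gives $\mathbb E[h_q(\|X\|)-1]\le e^q-1$, and Markov's inequality gives the upper bound. Conversely, spread mass $Q(t)\le n/t^2$ uniformly on $\partial\mathbb B_t$ and put the rest at the origin. The moment generating function is $1+Q(t)(h_q(t)-1)\le e^q$. ∎

The ratio $(h_q(t)-1)/(e^q-1)$ is a weighted average of the numbers $t^{2j}/(2^j(a)_j)$, $j\ge1$. It tends to $t^2/n$ as $q\to0$ and to $0$ as $q\to\infty$, locally uniformly in $t$. Hence $Q$ is continuous and $t^2Q(t)$ is nonincreasing. For $t^2\le n+2$ the first of these numbers is the largest, so $Q(t)=n/t^2$. For $t^2>n+2$ the second exceeds the first, so the infimum is attained.

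Let $r$ be the unique solution of $Q(r)=\delta$. Then $r\le\tau$, and the following set is a $\delta$-PRS:
$$\mathcal E^\star(\mu,\Sigma)=\{x:\|x-\mu\|_{\Sigma^{-1}}<r\}.$$

### 3.2 Reduction to convex sets

For a centered distribution $\mathbb P$, define
$$N(\mathbb P)=\sup_{\lambda\ne0}\frac{M_{\mathbb P}(\lambda)-1}{e^q-1}.$$
Thus $\mathbb P\in\mathcal{SG}(0,I)$ if and only if $N(\mathbb P)\le1$.

**Lemma 2 (Convex core).** *Let $E$ be a $\delta$-PRS for $\mathcal{SG}(0,I)$ of finite volume. There is a bounded open convex set $K$, with $0\in K\subseteq E$, such that every centered distribution with $\mathbb P(K^c)\ge\delta$ has $N(\mathbb P)\ge1$.*

*Proof.* The functions
$$g_\lambda(x)=\frac{e^{\lambda^\top x}-1-\lambda^\top x}{e^q-1},\qquad\lambda\ne0,$$
are convex, nonnegative and zero at the origin. On $\mathbb B_R$ their gradients are bounded by $\|\lambda\|^2Re^{\|\lambda\|R}/(e^q-1)$, hence uniformly in $\lambda$. Their closed convex hull $\mathcal H$ is therefore compact under locally uniform convergence. By Fatou's lemma, $\int g\,d\mathbb P\le N(\mathbb P)$ for all $g\in\mathcal H$ and centered $\mathbb P$.

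Let $\mathcal P$ be the convex set of finitely supported distributions with $\mathbb P(E^c)>\delta$. Each centered member has $N(\mathbb P)>1$. The minimax theorem for a bilinear function with one compact convex domain [5] gives $g\in\mathcal H$ with $\int g\,d\mathbb P\ge1$ for all centered $\mathbb P\in\mathcal P$.

The infimum of $\int g\,d\mathbb P$ over members of $\mathcal P$ with mean $m$ is a finite convex function of $m\in\mathbb R^n$. Let $\beta$ be a subgradient at $0$, and put $L(x)=g(x)-\beta^\top x$. Then $\int L\,d\mathbb P\ge1$ for all $\mathbb P\in\mathcal P$. Testing with two-point distributions shows that $l_0=\inf L$ and $l_1=\inf_{E^c}L$ are finite and satisfy
$$\delta l_1+(1-\delta)l_0\ge1.$$
Since $l_0\le L(0)=0$, we have $l_1>0$.

The set $K=\{L<l_1\}$ is open and convex, and $0\in K\subseteq E$. It is bounded because its volume is finite. If $\mathbb P$ is centered and $\mathbb P(K^c)\ge\delta$, then
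$$N(\mathbb P)\ge\int L\,d\mathbb P\ge\delta l_1+(1-\delta)l_0\ge1.\qquad∎$$

### 3.3 A bound for all dimensions and confidence levels

**Theorem 1 (Dimension-free limit).** *Let $n\ge1$ and $\delta\in(0,1)$. Every $\delta$-PRS $E$ for $\mathcal{SG}(\mu,\Sigma)$ satisfies*
$$\operatorname{vol}\mathcal E^{\mathrm e}(\mu,\Sigma)\le2\sqrt e\,\operatorname{vol}(E).$$
*If $E$ is symmetric about $\mu$, the factor improves to $\sqrt e$. For symmetric sets, no smaller factor holds for all $n$ and $\delta$.*

*Proof.* Define
$$\bar b(t)=\begin{cases}(n+2)\,b(\sqrt{n+2})/t^2,&t^2\le n+2,\\ b(t),&t^2\ge n+2.\end{cases}$$
The function $t^2b(t)$ is maximal at $t^2=n+2$. Hence $\bar b\ge b$, and $\bar b$ is continuously differentiable and strictly decreasing. The derivative of $b$ with respect to $t^n$ is a positive multiple of $(1-t^2/n)e^{-t^2/2}$, which increases for $t^2\ge n+2$. So $\bar b$ is a convex function of $t^n$.

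Put $A_j=\max_tt^{2j}b(t)=n^{-a}(n+2j)^{a+j}e^{-j}$. Then $A_0=1$, and the inequality $(1+x)\ln(1+x)\le x+x^2/2$ gives
$$\frac{A_{j+1}}{A_j}=\frac{n+2j}{e}\Big(1+\frac1{a+j}\Big)^{a+j+1}\le(n+2j)\,e^{1/n}.$$
For $G\sim\mathcal N(0,I)$, $j\ge1$ and $t>0$, it follows that
$$t^{2j}\,\bar b(e^{1/(2n)}t)\le e^{-j/n}A_j\le2^j(a)_j=\mathbb E\|G\|^{2j}.\tag{3}$$

We may assume $\operatorname{vol}(E)<\infty$. Take $K$ from Lemma 2, and let $\rho$ be the radial function of $K\cup(-K)$. Let $\nu$ be the image of the measure $\bar b(e^{1/(2n)}\rho(\theta))\,U(d\theta)$ under $\theta\mapsto\rho(\theta)\theta$. It is symmetric and supported in $K^c$. By (3), $\int(\lambda^\top x)^{2j}d\nu\le\mathbb E(\lambda^\top G)^{2j}$ for $j\ge1$, and therefore
$$M_\nu(\lambda)-|\nu|\le e^q-1.$$

If $|\nu|>\delta$, we could scale $\nu$ to mass $\delta$ and add an atom at the origin. This would give $N<1$, contrary to Lemma 2. Hence $|\nu|\le\delta$. With $\bar\rho^{\,n}=\int\rho^n\,dU$, Jensen's inequality yields
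$$\bar b(e^{1/(2n)}\bar\rho)\le|\nu|\le\delta\le\bar b(\tau).$$
Thus $\operatorname{vol}(\mathbb B_\tau)\le\sqrt e\,\operatorname{vol}(K\cup(-K))$, which proves both bounds.

For sharpness, take $\delta=b(\sqrt{n+2})=(1+1/a)^a/e$, so that $\tau^2=n+2$. The ball of squared radius $n/\delta$ is a $\delta$-PRS by Lemma 1. The volume ratio is $[(1+1/a)^{a+1}/e]^a$, which tends to $\sqrt e$. ∎

### 3.4 Distributions from killed Brownian motion

To obtain the exact minimum, we need a measure on $\partial K$ that can match the one in Lemma 1 when $K$ is a ball. Let $n\ge2$, and let $Z$ be a standard Brownian motion in $\mathbb R^n$ started at $0$. Write $T_D$ for its exit time from a bounded open set $D\ni0$, and put $T_t=T_{\mathbb B_t}$. Define the discounted exit measure
$$\omega_q^D(\cdot)=\mathbb E\big[e^{-qT_D};\,Z_{T_D}\in\cdot\,\big].$$
Optional stopping gives
$$\int e^{\lambda^\top x}\,d\omega_q^D=1,\qquad|\omega_q^{\mathbb B_t}|=1/h_q(t).\tag{4}$$

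The first identity holds for every shape of $D$, but only on the sphere $\|\lambda\|^2=2q$. The next lemma lets us treat all such spheres at once.

**Lemma 3 (Monotonicity of exit measures).** *Let $D$ be open and convex, with $0\in D\subseteq\mathbb B_t$. Then, as measures,*
$$h_q(t)\,\omega_q^D\le h_{q'}(t)\,\omega_{q'}^D\qquad\text{for }0\le q\le q'.$$

Appendix A.1 contains the proof.

We now let the killing rate depend on the running maximum $R_v=\max_{v'\le v}\|Z_{v'}\|$. Let $\bar t<\infty$, and let $\kappa:[0,\bar t)\to[0,\infty)$ be continuous, increasing and unbounded. Let $p>0$ solve
$$p'(t)/p(t)=-\partial_t\ln h_q(t)\big|_{q=\kappa(t)},\tag{5}$$
and suppose that $p(t)\to0$ as $t\to\bar t$. Define
$$W_v=p(0)\exp\Big(-\int_0^v\kappa(R_{v'})\,dv'\Big)\quad\text{for }v<T_{\bar t},$$
and $W_v=0$ afterwards. Finally, set
$$\nu^K(\cdot)=\mathbb E\big[W_{T_K};\,Z_{T_K}\in\cdot\,\big].$$

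**Lemma 4 (Shape-independent bound).** *For $t<\bar t$ we have $\mathbb EW_{T_t}=p(t)$. For every bounded open convex set $K\ni0$,*
$$M_{\nu^K}(\lambda)\le\varphi(q):=\sup_{0\le t<\bar t}p(t)h_q(t)\qquad\forall\lambda\in\mathbb R^n.$$

*Proof.* Write $K_t=K\cap\mathbb B_t$. We first show that
$$\nu^{K_t}\le p(t)h_q(t)\,\omega_q^{K_t}\qquad\text{whenever }\kappa\le q\text{ on }[0,t).\tag{6}$$

Suppose for now that $\kappa$ is a nondecreasing step function, equal to $\kappa_i$ on $[t_{i-1},t_i)$, with $t_0=0$. Then (5) reads
$$p(t_i)h_{\kappa_i}(t_i)=p(t_{i-1})h_{\kappa_i}(t_{i-1}).$$
For $t=t_1$ and $q=\kappa_1$, (6) is an equality. Lemma 3 extends it to all $q\ge\kappa_1$.

Assume (6) at $t_i$, and use it with $q=\kappa_{i+1}$. Between the exits from $K_{t_i}$ and $K_{t_{i+1}}$, either no time passes or the rate equals $\kappa_{i+1}$. Apply to both sides the exit kernel of $K_{t_{i+1}}$, discounted at this rate. The strong Markov property gives (6) at $t_{i+1}$ for $q=\kappa_{i+1}$, and Lemma 3 gives it for larger $q$.

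By (4) and the strong Markov property, $\mathbb EW_{T_{t_i}}$ obeys the same recursion as $p(t_i)$, so the two agree. Uniform approximation of $\kappa$ on $[0,t]$ and bounded convergence now prove (6) and $\mathbb EW_{T_t}=p(t)$ in general.

If $q>\kappa(0)$, choose $t$ with $\kappa(t)=q$. After time $T_t$ the rate is at least $q$, so $W_ve^{\lambda^\top Z_v}$ is a supermartingale. By (6) and (4),
$$M_{\nu^K}(\lambda)\le M_{\nu^{K_t}}(\lambda)\le p(t)h_q(t).$$
If $q\le\kappa(0)$, the process is a supermartingale from the start, and $M_{\nu^K}(\lambda)\le p(0)$. ∎

Since $\mathbb EW_{T_t}\to0$ as $t\to\bar t$, the weight $W$ is almost surely continuous.

### 3.5 The minimum-volume set

**Theorem 2 (Optimal PRS).** *There is an absolute constant $C$ such that the following holds whenever*
$$n\ge2,\qquad\delta\le1/4,\qquad n+\ln(1/\delta)\ge C.$$
*Every $\delta$-PRS $E$ for $\mathcal{SG}(\mu,\Sigma)$ satisfies*
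$$\operatorname{vol}(E)\ge\operatorname{vol}\mathcal E^\star(\mu,\Sigma).$$
*Equality holds only if $E$ is the union of $\mathcal E^\star(\mu,\Sigma)$ and a null set.*

The proof occupies Appendices A.2 and A.3. We choose $p$ so that $\nu^K$ has mass at least $\delta$ whenever $\operatorname{vol}(K)\le\operatorname{vol}(\mathbb B_r)$. This measure need not be centered, but its mean is controlled by the square root of its excess mass. We center it by moving the starting point of the Brownian motion, and the excess mass pays for the move.

The theorem covers every $n\ge2$ once $\delta$ is below an absolute threshold, and every $\delta\le1/4$ once $n$ is above one. We have not computed $C$. For specific small cases such as $n=5$ and $\delta=0.05$, our guarantee is therefore Theorem 1.

**Corollary 1 (Asymptotic gain).** *Let $u=\tau^2/n$. As $n+\ln(1/\delta)\to\infty$ with $n\ge2$ and $\delta\le1/4$,*
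$$\frac{\operatorname{vol}\mathcal E^{\mathrm e}}{\operatorname{vol}\mathcal E^\star}=\Big(\frac{u}{\sqrt{2u-1}}\Big)^{1/(u-1)}+o(1).$$

See Appendix A.4 for the proof. Numerically, the main term is at most about $1.16$, with its maximum near $u=2.5$. It tends to $1$ if either $n$ or $\delta$ is held fixed.

## 4 Limits of output-feedback control

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=C_yx_t+\epsilon_t,$$
with $x_t\in\mathbb R^n$ and a deterministic policy $u_t=\pi_t(y_{0:t},u_{0:t-1})$. Fix a time $t\ge1$.

**Assumption 1 (Jointly sub-Gaussian noise).** The stacked vector $\chi=(x_0-\mu_0,w_{0:t-1},\epsilon_{0:t-1})$ satisfies $\chi\sim\mathcal{SG}(0,\Gamma)$, where $\Gamma=\operatorname{diag}(\sigma_0^2I,\sigma_w^2I,\sigma_\epsilon^2I)\succ0$.

This assumption suffices to propagate variance proxies through linear error dynamics. It holds whenever each noise term is conditionally sub-Gaussian given all the terms before it.

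Let $\Phi\chi$ and $\Psi\chi$ be the open-loop contributions of the noise to $x_t$ and to $y_{0:t-1}$. Define
$$\Pi=\Gamma-\Gamma\Psi^\top(\Psi\Gamma\Psi^\top)^{-1}\Psi\Gamma,\qquad P_t=\Phi\Pi\Phi^\top.$$
The matrix $P_t\succeq\sigma_w^2I$ is the prediction covariance of the Kalman filter.

**Theorem 3 (Limit for all policies).** *Suppose that a policy achieves $\Pr\{x_t\in E\}\ge1-\delta$ for every noise distribution satisfying Assumption 1. Then*
$$\operatorname{vol}(E)\ge\operatorname{vol}\mathcal E^{\mathrm e}(0,P_t)/(2\sqrt e).$$
*Under the conditions of Theorem 2, $\operatorname{vol}(E)\ge\operatorname{vol}\mathcal E^\star(0,P_t)$. If $B$ has full row rank and the inputs are unconstrained, an affine policy attains the latter bound.*

*Proof.* As in optimal recovery [12], we use noise that is invisible in the measurements. For $X\sim\mathcal{SG}(0,P_t)$, let $\chi=\Pi\Phi^\top P_t^{-1}X$. This vector has variance proxy
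$$\Pi\Phi^\top P_t^{-1}\Phi\Pi\preceq\Pi\preceq\Gamma,$$
and it satisfies $\Psi\chi=0$ and $\Phi\chi=X$. The outputs and inputs before time $t$ therefore equal those of the noise-free system. Hence $x_t=\bar x+X$ for a fixed vector $\bar x$. So $E$ is a $\delta$-PRS for $\mathcal{SG}(\bar x,P_t)$, and Theorems 1 and 2 apply.

For attainment, note that the controller knows $\Psi\chi$ at time $t-1$. If $B$ has full row rank, it can choose $u_{t-1}$ to cancel the Kalman prediction of $x_t$. Then $x_t=\Phi\Pi\Gamma^{-1}\chi\sim\mathcal{SG}(0,P_t)$. ∎

**Remark 2.** Under the conditional noise model of [3, Assumption 1], the same lower bounds hold with $\sigma_w^2I$ in place of $P_t$. To see this, set every noise term except $w_{t-1}$ to zero. We do not claim the bounds with $P_t$ for that model, since a set could exploit its martingale structure as well as the variance proxy.

## 5 Conclusion

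For a PRS that uses only a mean and a matrix variance proxy, no change of shape or radius reduces the volume of the ellipsoid in [3] by more than a factor $2\sqrt e$. For $n\ge2$, $\delta\le1/4$ and large $n+\ln(1/\delta)$, the optimal set is exactly $\mathcal E^\star$. Larger savings in volume therefore require more information about the noise. Whether Theorem 2 holds for all $n$ and $\delta$ remains open.

## A Appendix

### A.1 Proof of Lemma 3

Exhaust $D$ by smooth convex domains with closure in $D$. Their exit times increase to $T_D$, so their exit measures converge weakly. We may thus assume that $D$ is smooth and $\overline D\subset\mathbb B_t$.

**Radial solutions.** Let $\gamma_q(\rho)$, $0<\rho\le t$, be the radial solution of $\frac12\Delta\gamma=q\gamma$ with $\gamma_q(t)=0$ and $\gamma_q'(t)=-1$. It is positive and decreasing on $(0,t)$. Since $n\ge2$, it tends to infinity as $\rho\to0$.

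Put $y=\ln\rho$ and $f=f_q=-\partial_y\ln\gamma_q>0$. Then
$$f_y=f^2-(n-2)f-2q\rho^2,\qquad f_{yy}=(2f-n+2)f_y-4q\rho^2.$$
By the second equation, if $f_y$ were negative at some point, it would remain negative. This is impossible because $f\to\infty$ as $\rho\to t$. Hence $f_y\ge0$, and in particular $f$ is bounded near $\rho=0$.

For $q\le q'$, the Wronskian $\rho^{n-1}(\gamma_{q'}'\gamma_q-\gamma_{q'}\gamma_q')$ is nondecreasing and vanishes at $t$. So $\gamma_{q'}/\gamma_q$ is nonincreasing, with limit $1$ at $t$. This gives
$$\gamma_{q'}\ge\gamma_q,\qquad f_{q'}\ge f_q.\tag{7}$$

**Green functions.** Let $G_q$ be the Dirichlet Green function of $q-\frac12\Delta$ on $D$, with pole at $0$. The density of $\omega_q^D$ is half the inward normal derivative of $G_q$. By (4), the Green function of $\mathbb B_t$ is $c_0\gamma_q/h_q(t)$, with $c_0$ independent of $q$.

Consider the ratio $S=S_q=h_q(t)G_q/(c_0\gamma_q)$. It vanishes on $\partial D$ and has the form $1-V/\gamma_q$, with $V$ smooth in $D$. At the origin, therefore, $S\to1$ and $S_y=-(V_y+fV)/\gamma_q\to0$. In polar coordinates,
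$$\mathcal L_qS:=S_{yy}+(n-2-2f_q)S_y+\Delta_\theta S=0.$$

Differentiating in $y$ gives $(\mathcal L_q-2f_y)S_y=0$, and the zero-order coefficient here is nonpositive. On $\partial D$ we have $S_y\le0$, because $S>0$ on the open segment from the origin to each boundary point. The maximum principle on $D\setminus\overline{\mathbb B}_\varepsilon$, with $\varepsilon\to0$, yields $S_y\le0$ throughout.

By (7),
$$\mathcal L_{q'}(S_q-S_{q'})=-2(f_{q'}-f_q)\,\partial_yS_q\ge0.$$
The difference $S_q-S_{q'}$ tends to zero on $\partial D$ and at the origin, so $S_q\le S_{q'}$. Using (7) again, we get $h_q(t)G_q\le h_{q'}(t)G_{q'}$. Both sides vanish on $\partial D$, and comparing inward normal derivatives proves the lemma. ∎

### A.2 Choice of the killing rate

From here on, asymptotic notation refers to an arbitrary sequence of pairs $(n,\delta)$ with $n\ge2$, $\delta\le1/4$ and $n+\ln(1/\delta)\to\infty$. Inequalities are asserted for all sufficiently late terms.

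**Properties of $H$.** The series gives $xH''+aH'=H$. Since $(a)_j(a+2)_j\le(a+1)_j^2$, the Cauchy–Schwarz inequality gives
$$HH''\ge\frac a{a+1}(H')^2.\tag{8}$$
The product formula for Bessel functions [14, §15.41] states that $H(x)=\prod_j(1+x/b_j)$ with all $b_j>0$. Put $F=\ln H$ and
$$k(x)=xF'(x)=\sum_j\frac x{x+b_j},\qquad d(x)=-x^2F''(x)=\sum_j\Big(\frac x{x+b_j}\Big)^2.$$
Both functions increase, $k$ is unbounded, and $F'$ is decreasing and convex. The differential equation becomes
$$x=k^2+ak-d.$$
Differentiating and using $xk'=k-d$, we obtain $xd'=k^2-(2k+a-1)d$. The sum defining $d$ shows that $0\le xd'\le2d$. Therefore
$$\frac{k^2}{2k+a+1}\le d\le\frac{k^2}{2k+a-1}.\tag{9}$$

**The contact point.** Since $Q(\sqrt{n+2})\ge1/2$, we have $r^2>n+2$. Let $s>0$ attain the infimum in $Q(r)$. Then
$$Y(q):=\delta h_q(r)\le\psi(q):=e^q-1+\delta,$$
with equality at $q=s$. Thus $Y'(s)=e^s\ge Y''(s)$, and (8) gives $Y(s)\ge\frac a{a+1}e^s$. Substituting into $qY''+aY'=r^2Y/2$ yields
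$$r^2\le n+2+4s.$$

On the other hand, $r^2$ is at least the $(1-\delta)$-quantile of $\chi^2_n$. This quantile tends to infinity if $n$ is bounded, and it exceeds $n+\frac12\sqrt n$ for large $n$. Hence
$$r^2-n\to\infty,\qquad s\to\infty,\qquad n=O(s^2),\qquad r=O(s).\tag{10}$$

Write $x_*=sr^2/2$, $k_*=k(x_*)$ and $d_*=d(x_*)$. The contact conditions give
$$s\le k_*=\frac{se^s}{\psi(s)}=s+O(se^{-s}),\qquad\ln\frac1\delta=F(x_*)-k_*+O(se^{-s}).\tag{11}$$

We claim that
$$e^{-d_*/2}\le\delta+o(1),\qquad\text{and hence}\quad d_*\ge2.77.\tag{12}$$
It suffices to consider subsequences on which $d_*$ is bounded. There, (9) gives $k_*=o(a)$ and $d_*=k_*^2/a+o(1)$. We have $-F''\le-F''(0)=1/(a^2(a+1))$ and $x_*\le k_*(k_*+a)$. Consequently,
$$F(x_*)-k_*=-\int_0^{x_*}xF''(x)\,dx\le\frac{k_*^2(1+k_*/a)^2}{2a}=\frac{d_*}2+o(1).$$
Together with (11) and $2\ln4>2.77$, this proves (12).

**The profile.** Use the variables $\xi=t^2/r^2$ and $\zeta=q/s$. Define
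$$z=\frac{k_*}{n}(\xi^a-1),\qquad p(t)=\delta(1-z)^2,$$
and let $\bar t$ be the radius at which $z=1$. Note that $z$ is an affine function of $t^n$. Bernoulli's inequality gives $z\ge\frac{k_*}2(\xi-1)$, so $\bar t=O(s)$.

Let $J(v)=F'(x_*v)/F'(x_*)$. This function is decreasing and convex, with $J(1)=1$ and $J'(v)=-d(x_*v)/(k_*v^2)$. Hence
$$J(v)\ge1+\frac{d_*}{k_*}(1-v)\quad(v\le1),\qquad J(v)\le1-\frac{d_*}{k_*}\Big(1-\frac1v\Big)\quad(v\ge1).\tag{13}$$

Equation (5) holds with $\kappa(t)=s\zeta$ exactly when
$$\zeta J(\xi\zeta)=\frac{\xi^{a-1}}{1-z}.\tag{14}$$
The left side increases from $0$ to $\infty$ in $\zeta$ and decreases in $\xi$. The right side increases strictly in $\xi$ and is unbounded as $t\to\bar t$. So (14) defines a continuous, strictly increasing and unbounded rate $\kappa$, with $\kappa(r)=s$. Lemma 4 therefore applies.

Let $\Lambda(\zeta)=\zeta-1-\ln\zeta$. Along (14),
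$$k_*|\xi-1|\le2|1-1/\zeta|=2|\Lambda'(\zeta)|.\tag{15}$$
Indeed, for $\xi\ge1$ we have $J(\xi\zeta)\le1$, so $1/\zeta\le1-z\le1-\frac{k_*}2(\xi-1)$. For $0<\xi\le1$ we have $J(\xi\zeta)\ge1$, so
$$\frac1\zeta\ge\xi^{1-a}+\frac{k_*}{2a}\,\xi(\xi^{-a}-1)\ge1+\frac{k_*}2(1-\xi).$$
In particular, $\kappa(0)\le2$.

**Lemma 5 (Bounds on $\varphi$).** *For this profile, uniformly in $q$,*
$$\varphi(q)\le\begin{cases}(\delta+o(1))\,e^q,&0\le q\le\sqrt s,\\ 0.99\,e^q,&\sqrt s\le q\le0.9s,\\ \psi(q)\,e^{-\Lambda(q/s)/3},&q\ge0.9s.\end{cases}$$

*Proof.* By (5), $p(t)h_q(t)$ increases in $t$ while $\kappa(t)<q$ and decreases afterwards. Also,
$$\partial_\zeta\ln h_{s\zeta}(t)=k_*\xi J(\xi\zeta).$$

For $\zeta\le1$ the maximizer is at most $r$, so $\varphi(q)\le p(0)h_q(r)=(1+k_*/n)^2Y(q)$. By (11) and (13),
$$\ln Y(q)=\ln\psi(s)-k_*\int_\zeta^1J(v)\,dv\le q-\frac{d_*}2(1-\zeta)^2.$$
Moreover, $\ln(1+k_*/n)=o(d_*)$. This follows from (9), which gives $d_*\ge k_*^2/(3n)$ if $k_*\le n$, and $d_*\ge k_*/3$ otherwise. Thus
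$$e^{-q}\varphi(q)\le\exp\Big(-\frac{d_*}2\big[(1-\zeta)^2-o(1)\big]\Big),$$
and (12) gives the first two bounds.

For $\zeta\ge0.9$ the maximizer is unique and solves (14). The envelope theorem gives $\partial_\zeta\ln\varphi(s\zeta)=k_*\xi J(\xi\zeta)$. From (12), (13) and (15),
$$\begin{aligned}\partial_\zeta\ln\varphi&\le k_*-(d_*-2)\Lambda'\le k_*-0.4\,\Lambda'&&(\zeta\ge1),\\ \partial_\zeta\ln\varphi&\ge k_*+(d_*\xi\zeta-2)|\Lambda'|\ge k_*+0.4\,|\Lambda'|&&(0.9\le\zeta\le1).\end{aligned}$$
The second line uses $\xi=1-o(1)$.

Meanwhile, $\partial_\zeta\ln\psi(s\zeta)=s+s(1-\delta)/\psi(s\zeta)$ equals $k_*$ at $\zeta=1$. For $\zeta\ge0.9$ it differs from $k_*$ by
$$O\big(s^2e^{-0.9s}\min\{1,|\zeta-1|\}\big)=o(|\Lambda'|).$$
Integrating from $\zeta=1$, where $\varphi(s)=\psi(s)$, gives the third bound. ∎

**Lemma 6 (Mass and mean).** *Let $K\ni0$ be open and convex, with $\operatorname{vol}(K)\le\operatorname{vol}(\mathbb B_r)$. Then $|\nu^K|=\delta(1+\eta)$ for some $\eta\ge0$, and*
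$$\Big\|\int x\,d\nu^K\Big\|\le\delta\,\bar t\,\big(\eta+2\sqrt{2\eta}\big).$$
*If $\eta=0$, then $K=\mathbb B_r$.*

*Proof.* Let $\hat Z_v$ be the point at which $Z$ first reached the radius $R_v$. The measure
$$\mathbb E\int_0^\infty\mathbf 1\{\hat Z_v\in\cdot\,\}\,(-dW_v)$$
is rotation invariant. By Lemma 4, its radial density is $|p'(t)|$.

Restricting the time integral to $v<T_K$ gives a smaller measure, with radial density $\alpha(t)|p'(t)|$, say. This measure is carried by $K$, so for almost every $t$,
$$0\le\alpha(t)\le U\{\theta:t\theta\in K\}.$$
Change variables to $z\in[-k_*/n,1)$. The volume assumption gives
$$\int(\mathbf 1_{z<0}-\alpha)\,dz\ge0.$$

We have $|p'|\,dt=2\delta(1-z)\,dz$, $|\nu^K|=p(0)-\int\alpha|p'|\,dt$, and $p(r)=\delta$. With $\phi=|\mathbf 1_{z<0}-\alpha|$, it follows that
$$\eta=2\int(1-z)(\mathbf 1_{z<0}-\alpha)\,dz\ge2\int|z|\,\phi\,dz\ge\frac12\Big(\int\phi\,dz\Big)^2.\tag{16}$$
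The last step uses $0\le\phi\le1$. If $\eta=0$, then $\alpha=1$ almost everywhere on $(0,r)$. The open convex set $K$ then contains $\mathbb B_r$, and hence equals it.

Integration by parts gives $\int x\,d\nu^K=\mathbb E\int_0^{T_K}Z_v\,dW_v$. The same expression with $T_r$ in place of $T_K$ vanishes by symmetry. Subtracting the two and using (16), we obtain
$$\Big\|\int x\,d\nu^K\Big\|\le2\delta\,\bar t\int(1-z)\,\phi\,dz\le\delta\,\bar t\,\big(2\sqrt{2\eta}+\eta\big).\qquad∎$$

### A.3 Proof of Theorem 2

Suppose that the theorem fails. Then there is a sequence as in Appendix A.2 with, for each term, a $\delta$-PRS $E$ such that $\operatorname{vol}(E)\le\operatorname{vol}(\mathbb B_r)$ and $\mathbb B_r\not\subseteq E$. Let $K$ be its convex core from Lemma 2.

The set $K$ contains the closed unit ball. Indeed, for $\|x\|\le1$, the distribution with mass $\delta$ at each of $\pm x$ and the rest at the origin has $N\le2\delta<1$.

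**Centering.** For $\|c\|\le1$, apply Lemma 6 to $K-c$. Put
$$\vartheta=\frac{\eta}{1+\eta},\qquad\nu_c=(1-\vartheta)\,\nu^{K-c},\qquad m(c)=\int x\,d\nu_c.$$
Then
$$|\nu_c|=\delta,\qquad\|m(c)\|\le4\delta\,\bar t\sqrt\vartheta=O(s\sqrt\vartheta).$$

On leaving an open convex set, Brownian motion immediately crosses a supporting hyperplane. Hence $T_{K-c}$ is almost surely continuous at each given $c$, and $m$ is continuous by bounded convergence. The map $c\mapsto m(c)/(e^s-1)$ sends the closed unit ball into itself. By Brouwer's theorem it has a fixed point $c$, which we use from now on.

If $\vartheta=0$, then $c=0$ and $K=\mathbb B_r$, contrary to the choice of $E$. So $\vartheta>0$.

Let $\mathbb P$ consist of $\nu_c$ translated by $c$, together with an atom of mass $1-\delta$ at
$$c'=-\frac{\psi(s)}{1-\delta}\,c.$$
Its mean is $(e^s-1)c+\delta c-\psi(s)c=0$, and $\mathbb P(K^c)\ge\delta$. We show that $N(\mathbb P)<1$, which contradicts Lemma 2. By Lemma 4,
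$$M_{\mathbb P}(\lambda)\le(1-\vartheta)\,\varphi(q)\,e^{\lambda^\top c}+(1-\delta)\,e^{\lambda^\top c'}.\tag{17}$$

For each fixed $q>0$, Lemma 5 gives
$$\delta+\lambda^\top m(c)\le M_{\nu_c}(\lambda)\le\delta e^q+o(1).$$
Thus $\limsup\|m(c)\|\le(e^q-1)/\sqrt{2q}$. Letting $q\to0$ shows that $m(c)=o(1)$. In summary,
$$\|c\|=O(se^{-s}\sqrt\vartheta),\qquad\|c'\|=O(s\sqrt\vartheta),\qquad\|c'\|=o(1).\tag{18}$$

**The range $1\le q\le0.9s$.** Here $e^{\lambda^\top c}=1+o(1)$ and $\lambda^\top c'=o(\sqrt q)$. By (17) and Lemma 5, $e^{-q}M_{\mathbb P}(\lambda)$ is at most $1/4+1/e+o(1)$ for $q\le\sqrt s$. It is at most $0.99+o(1)$ for $q\ge\sqrt s$.

**The range $0<q\le1$.** Write $\lambda=\sqrt q\,\lambda_1$, so that $\|\lambda_1\|^2=2$. By (17) and Lemma 5,
$$M_{\mathbb P}(\pm\lambda_1)\le1+\delta(e-1)+o(1)\le1.45.$$
For real $v$, the power series shows that $e^{\sqrt qv}-1-\sqrt q\,v\le q(e^v+e^{-v}-2)$. Since $\mathbb P$ is centered,
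$$M_{\mathbb P}(\lambda)-1\le0.9\,q\le0.9\,(e^q-1).$$

**The range $q\ge2s$.** Here $\lambda^\top c=o(\Lambda(\zeta))$ and $\lambda^\top c'=o(\sqrt q)$. Therefore
$$e^{-q}M_{\mathbb P}(\lambda)\le e^{-\Lambda(2)/4}+o(1).$$

**The range $0.9s\le q\le2s$.** Put $\Theta=1-(1-\vartheta)e^{-\Lambda(\zeta)/3}$. For an absolute constant $c_1>0$,
$$\Theta\ge c_1\big(\vartheta+(\zeta-1)^2\big).$$
Insert Lemma 5 into (17) and expand both exponentials. Using $\lambda^\top c=o(1)$, $\psi(q)+1-\delta=e^q$ and $(1-\delta)c'=-\psi(s)c$, we obtain
$$e^{-q}M_{\mathbb P}(\lambda)\le1-\frac\Theta4+(1-e^{s-q})\,\lambda^\top c+(\lambda^\top c)^2+(\lambda^\top c')^2e^{|\lambda^\top c'|-q}.$$

We have $|1-e^{s-q}|\le se^{0.1s}|\zeta-1|$. By (18), the linear term is $o(|\zeta-1|\sqrt\vartheta)$ and both quadratic terms are $o(\vartheta)$. All three are therefore $o(\Theta)$, and
$$e^{-q}M_{\mathbb P}(\lambda)\le1-c_1\vartheta/8.$$

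**Conclusion.** For each sufficiently late term of the sequence, there is $\beta<1$ such that $M_{\mathbb P}(\lambda)\le\beta e^q$ for all $q\ge1$. This implies $M_{\mathbb P}(\lambda)-1\le\beta(e^q-1)$ for those $q$. Together with the range $q\le1$, we get $N(\mathbb P)\le\max\{\beta,0.9\}<1$, the required contradiction. ∎

### A.4 Proof of Corollary 1

Parametrize $x$ by $v=k(x)$, and put $V(v)=x/v=v+a-d/v$. By (9),
$$0\le\frac dv\le\frac12,\qquad\frac dv=\frac v{2v+a}+O\Big(\frac1{v+a}\Big).$$
Hence
$$\ln V(v)=\ln(v+a)-\frac v{(2v+a)(v+a)}+O\big((v+a)^{-2}\big).$$
Since $F(x_*)=\int_0^{k_*}v\,(\ln(vV(v)))'\,dv$, integration by parts gives
$$\begin{aligned}F(x_*)-k_*&=k_*\ln V(k_*)-\int_0^{k_*}\ln V(v)\,dv\\&=k_*\ln V(k_*)-\int_0^{k_*}\ln(v+a)\,dv+\ell(1+k_*/a)+O(1/n),\end{aligned}$$
where $\ell(v)=\ln(v/\sqrt{2v-1})$.

Let $u_*=r^2/n$. By (10) and (11), $V(k_*)=x_*/k_*=au_*+O(1/n)$. Also, $0\le k_*-(V(k_*)-a)\le1/2$. The function
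$$k\mapsto k\ln V(k_*)-\int_0^k\ln(v+a)\,dv$$
is stationary at $k=V(k_*)-a$, where its value is $a\Lambda(V(k_*)/a)$. Its second derivative is $O(1/n)$, and $\ell$ is Lipschitz. With (11), we conclude that
$$\ln(1/\delta)=a\Lambda(u_*)+\ell(u_*)+O(1/n).$$

The definition of $\tau$ reads $\ln(1/\delta)=a\Lambda(u)$. By Cauchy's mean value theorem, there is $v\in[u_*,u]$ with
$$\ln\frac{\operatorname{vol}\mathcal E^{\mathrm e}}{\operatorname{vol}\mathcal E^\star}=a\ln\frac u{u_*}=\frac{\ell(u_*)+O(1/n)}{v-1}.\tag{19}$$
The function $\ell(v)/(v-1)$ is continuous on $(1,\infty)$ and tends to zero at both ends. By (10), $n(u_*-1)\to\infty$, so (19) is bounded.

It suffices to treat two kinds of subsequences. If $u_*\to\infty$, then both (19) and $\ell(u)/(u-1)$ tend to zero. If $u_*$ is bounded, then $n\to\infty$ and $u-u_*=O(1/n)=o(u_*-1)$. In both cases, (19) equals $\ell(u)/(u-1)+o(1)$. Exponentiating completes the proof. ∎
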